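# A short proof that weighted sums with finite envelopes yield generalized efficient solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a vector optimization problem on a weakly sequentially compact subset of a reflexive Banach space. The objective space is the dual of a separable Banach space, ordered by the dual of a convex cone with non-empty algebraic interior. A known theorem says that minimizers of the lower semicontinuous envelopes of strictly positive weighted sums are generalized efficient solutions. We give a short proof that uses no structure theory of cones and no semicontinuity of the objective mapping. As in the original setting, all these envelopes are taken to be real-valued. An example in the plane shows that the theorem is false if this convention is dropped.

## 1. Introduction

The purpose of this note is to simplify the proof of the main result of [9], Theorem 4 of that paper. It concerns the minimization of a mapping $f:X_\partial\to V^*$ with respect to a dual cone $\Lambda=K^*$. Here $X_\partial$ is a weakly sequentially compact subset of a reflexive space, $V$ is a separable Banach space, and the convex cone $K\subset V$ has non-empty algebraic interior. Since $f$ need not be semicontinuous, each weighted sum $\langle f(\cdot),\lambda\rangle$ is replaced by its lower semicontinuous envelope, regarded as a real-valued function. The theorem states that, for strictly positive $\lambda$, every minimizer of the envelope is a generalized solution. This means that it is a weak limit of points whose images converge weakly-$*$ to a minimal element of the closure of $f(X_\partial)$.

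The difficulty is to get convergence of the vectors $f(x_k)$ from convergence of the numbers $\langle f(x_k),\lambda\rangle$. The only earlier proof known to us is the one in [9]. It shows that a cone of weights is reproducing, deduces by a duality theorem that $\Lambda$ is normal, and then seeks an order bound for $f(x_k)$. To prove that the limit is minimal, it uses a dominating minimal element and a second approximating sequence. The step giving the order bound is not valid (see Remark 1).

The proof below needs none of these ingredients. We divide $f(x_k)$ by a scalar chosen so that the quotients have a convergent subsequence. If the scalars tended to infinity, the limit would be a non-zero element of $\Lambda$ annihilated by $\lambda$, which strict positivity forbids.

The ideas have well-known sources. The outline of approximating the minimizer, extracting a limit and checking minimality is that of [9]. Rescaling an unbounded sequence is the standard device of asymptotic analysis [1]; see [7] for a recent use in multiobjective optimization. Durea and Stamate [5] study sets on which every positive functional is bounded below. Their Remark 2.12, which places the recession directions of such sets in the ordering cone, is close to our Step 2. The minimality argument is classical [6] and appears in [9, Theorem 2]. For minimizing sequences in $\mathbb R^N$ it is also given by Klemenc and Scagliotti [8, Remark 6].

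## 2. Notation and Preliminaries

Throughout, $X$ is a real reflexive Banach space with its weak topology $\sigma$. The space $V$ is a real separable Banach space, and $Y=V^*$ carries the weak-$*$ topology $\tau$. For a convex cone $K\subset V$ put
$$
\Lambda=K^*=\{y\in Y:\ \langle y,\mu\rangle\ge 0\ \text{ for all }\mu\in K\},
$$
$$
K^\sharp=\{\lambda\in K:\ \langle b,\lambda\rangle>0\ \text{ for all } b\in\Lambda\setminus\{0\}\}.
$$
These definitions give at once
$$
K^\sharp+K\subset K^\sharp. \tag{2.1}
$$
The algebraic interior $\operatorname{cor}K$ consists of those $e\in K$ such that, for each $v\in V$, we have $e+\varepsilon v\in K$ for all sufficiently small $\varepsilon>0$. We write $y<_\Lambda z$ when $z-y\in\Lambda\setminus\{0\}$.

**Definition 1.** A point $\xi$ of a set $S\subset Y$ is *minimal* in $S$ if no $y\in S$ satisfies $y<_\Lambda\xi$.

We use two standard facts, neither of which involves an ordering.

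**Proposition 1** (see [3]). *In a reflexive Banach space, each point of the weak closure of a bounded set $A$ is the weak limit of a sequence in $A$.*

**Proposition 2** (Banach–Steinhaus and Banach–Alaoglu; see [2, Theorem 2.2 and Corollary 3.30]). *If $\{z_k\}\subset Y$ and $\sup_k|\langle z_k,v\rangle|<\infty$ for every $v\in V$, then $\{z_k\}$ has a $\tau$-convergent subsequence.*

Proposition 1 serves only to justify an approximating sequence whose existence is taken for granted in [9].

## 3. The setting of the problem and its scalarization

Let $X_\partial\subset X$ be non-empty and let $f:X_\partial\to Y$. The problem studied in [9] is to realize the efficient infimum of $f$. This is the set of minimal elements of $\operatorname{cl}_\tau f(X_\partial)$, replaced by a formal symbol $-\infty_\Lambda\notin Y$ when there are none.

**Definition 2** ([9, Definition 16]). A point $x^*\in X_\partial$ is a *$(\sigma,\tau)$-generalized solution* if there are points $x_k\in X_\partial$ and a minimal element $\xi$ of $\operatorname{cl}_\tau f(X_\partial)$ with $x_k\xrightarrow{\sigma}x^*$ and $f(x_k)\xrightarrow{\tau}\xi$. The set of these points is denoted by $\operatorname{GenEff}_{\sigma,\tau}(X_\partial;f;\Lambda)$.

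For $\mu\in V$ put $f_\mu(x)=\langle f(x),\mu\rangle$. Its envelope $\operatorname{sc}^-_\sigma f_\mu$ is its greatest $\sigma$-lower semicontinuous minorant on $X_\partial$. Equivalently (see [4, Chapter 3]),
$$
\operatorname{sc}^-_\sigma f_\mu(x)=\sup_U\ \inf_{U\cap X_\partial}f_\mu, \tag{3.1}
$$
where $U$ runs over the $\sigma$-neighbourhoods of $x$.

In [9] the envelopes are introduced, just before Proposition 5, as functions $X_\partial\to\mathbb R$. Theorem 4 there involves them for all weights in $K^\sharp$, without restating their finiteness. We make the convention explicit:
$$
\operatorname{sc}^-_\sigma f_\mu\ \text{ is real-valued for every }\mu\in K^\sharp. \tag{3.2}
$$
It holds, for instance, if $f$ is bounded in norm or bounded below with respect to $\Lambda$. A reader who allows envelopes to take the value $-\infty$ should regard (3.2) as an added hypothesis. Without it the theorem fails, even at a weight whose own envelope is finite.

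*Example 1.* Let $X=\mathbb R$, $X_\partial=[0,1]$, $V=Y=\mathbb R^2$ and $K=\Lambda=\mathbb R^2_+$. Define
$$
f(x)=\Big(x+\frac1x,\ -\frac1x\Big)\quad(0<x\le1),\qquad f(0)=(3,0).
$$
The image is closed. The points $f(x)$ with $x>0$ are minimal in it, whereas $f(0)$ is not, because $f(1)=(2,-1)<_\Lambda f(0)$.

For $\lambda=(1,1)\in K^\sharp$ we have $\operatorname{sc}^-_\sigma f_\lambda(x)=x$, so $0$ is the unique minimizer. If $x_k\to0$ and $f(x_k)$ converges, then $x_k=0$ for large $k$, and the limit is $f(0)$. Hence $0$ is not a generalized solution. Condition (3.2) fails at $\mu=(1,2)$, since $f_\mu(x)=x-1/x$ for $x>0$.

*Remark 1.* The proof in [9] passes from $\langle f(x_k),\lambda\rangle<\langle\hat y,\lambda\rangle$ to $f(x_k)<_\Lambda\hat y$, and from there to boundedness of $\{f(x_k)\}$. In Example 1, the sequence $x_k=1/k$ satisfies the scalar inequality with $\hat y=(1,1)$. Yet its image is neither bounded above in the order nor bounded in norm. Information about the single weight $\lambda$ is therefore not enough, and we shall also use the weights $\lambda+\mu$ with $\mu\in K$.

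## 4. Generalized solutions obtained by scalarization

**Theorem 1** ([9, Theorem 4]). *Let $X$ be a reflexive Banach space and $V$ a separable Banach space. Let $Y=V^*$ be ordered by $\Lambda=K^*$, where $K\subset V$ is a convex cone with $\operatorname{cor}K\neq\emptyset$. Let $X_\partial\subset X$ be non-empty and sequentially $\sigma$-compact. Let $f:X_\partial\to Y$ be any mapping whose envelopes are real-valued in the sense of (3.2). Then*
$$
\bigcup_{\lambda\in K^\sharp}\ \operatorname*{Argmin}_{x\in X_\partial}\ \operatorname{sc}^-_\sigma f_\lambda(x)\ \subset\ \operatorname{GenEff}_{\sigma,\tau}(X_\partial;f;\Lambda).
$$

*Proof.* A real-valued lower semicontinuous function on a sequentially compact set is bounded below. Since $f_\mu\ge\operatorname{sc}^-_\sigma f_\mu$, every $f_\mu$ with $\mu\in K^\sharp$ is bounded below. Fix $\lambda\in K^\sharp$ and a minimizer $x^*$ of $\operatorname{sc}^-_\sigma f_\lambda$. Put $m=\inf_{X_\partial}f_\lambda\in\mathbb R$.

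*Step 1: an approximating sequence.* We have $\operatorname{sc}^-_\sigma f_\lambda(x^*)\le m$. By (3.1), the pair $(x^*,m)$ therefore lies in the weak closure of
$$
\{(x,f_\lambda(x)):\ x\in X_\partial,\ f_\lambda(x)\le m+1\}\subset X\times\mathbb R .
$$
This set is bounded, because the weakly sequentially compact set $X_\partial$ is bounded. Proposition 1 gives points $x_k\in X_\partial$ such that, with $y_k=f(x_k)$,
$$
x_k\xrightarrow{\sigma}x^*,\qquad \langle y_k,\lambda\rangle\to m. \tag{4.1}
$$

*Step 2: convergence of the images.* Since $\langle y_k,\mu\rangle=f_{\lambda+\mu}(x_k)-\langle y_k,\lambda\rangle$, relations (2.1) and (4.1) give
$$
\inf_k\,\langle y_k,\mu\rangle>-\infty\qquad\text{for every }\mu\in K. \tag{4.2}
$$
Fix $e\in\operatorname{cor}K$ and put $t_k=1+|\langle y_k,e\rangle|$. Given $v\in V$, choose $\varepsilon>0$ with $e\pm\varepsilon v\in K$. By (4.2) there is $C\ge0$ such that $\langle y_k,e\pm\varepsilon v\rangle\ge-C$ for all $k$. Hence
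$$
\varepsilon\,|\langle y_k,v\rangle|\le C+\langle y_k,e\rangle\le(C+1)\,t_k .
$$
So Proposition 2 applies to $y_k/t_k$. Passing to a subsequence, we may assume that
$$
y_k/t_k\xrightarrow{\tau}z\in Y,\qquad t_k\to t\in[1,+\infty].
$$
Suppose $t=+\infty$. Then $z\in\Lambda$ by (4.2), $\langle z,\lambda\rangle=0$ by (4.1), and $|\langle z,e\rangle|=1$ by the definition of $t_k$. This contradicts $\lambda\in K^\sharp$. Thus $t$ is finite, and $y_k\xrightarrow{\tau}\xi:=tz$.

*Step 3: minimality of the limit.* We have $\xi\in\operatorname{cl}_\tau f(X_\partial)$ and $\langle\xi,\lambda\rangle=m$. The $\tau$-closed half-space $\{y:\langle y,\lambda\rangle\ge m\}$ contains $f(X_\partial)$, and hence contains $\operatorname{cl}_\tau f(X_\partial)$. Every $y<_\Lambda\xi$ satisfies $\langle y,\lambda\rangle<m$, so it lies outside this half-space. Therefore $\xi$ is minimal in $\operatorname{cl}_\tau f(X_\partial)$, and $x^*$ is a $(\sigma,\tau)$-generalized solution. $\square$

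*Remark 2.* The proof also covers the case where the envelope is understood as the greatest *sequentially* lower semicontinuous minorant $g_\mu$ of $f_\mu$. A real-valued $g_\mu$ is again bounded below. A minimizer $x^*$ of $g_\lambda$ satisfies $\operatorname{sc}^-_\sigma f_\lambda(x^*)\le g_\lambda(x^*)\le m$, which is all that Step 1 requires.

## References

1. A. Auslender, M. Teboulle, *Asymptotic Cones and Functions in Optimization and Variational Inequalities*, Springer, 2003.
2. H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, 2011.
3. H. B. Cohen, Sequential denseness and the Eberlein–Šmulian theorem, *Math. Ann.* 172 (1967), 209–210.
4. G. Dal Maso, *An Introduction to Γ-Convergence*, Birkhäuser, 1993.
5. M. Durea, E.-C. Stamate, Dually cone-boundedness of a set and applications, arXiv:2601.07517 (2026).
6. J. Jahn, *Vector Optimization: Theory, Applications, and Extensions*, Springer, 2004.
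7. L. Jiao, J. H. Lee, T.-S. Pham, Pareto optimality under nondegeneracy at infinity, arXiv:2610.24983 (2026).
8. J. Klemenc, A. Scagliotti, Trade-off invariance for weighted scalarizations in multi-objective optimization, arXiv:2606.24493 (2026).
9. P. I. Kogut, R. Manzo, I. V. Nechay, *Topological aspects of scalarization in vector optimization problems*. (The copy used has no title page. Authors and title are given from memory, and statement numbers refer to that copy.)
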